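# Depth-Free Regret for Convolutional Neural Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommender systems often choose among images, and convolutional bandits model the click rate of an image with a deep convolutional network. Their regret bounds depend on depth through the effective dimension of the convolutional neural tangent kernel (CNTK). We determine this dependence for the sigmoid and softplus networks of Ban and He, at infinite width, on images with $p$ pixels and Frobenius norm at most one. The information gain is at most $pT^{o(1)}$ and the regret is at most $\sqrt p\,T^{1/2+o(1)}$, **uniformly in the depth**. This holds even when every neuron sees the whole image, and after the kernel is rescaled so that its signal does not vanish. We also find the sharp subpolynomial factor. For planar images, with $z=\log(T/p)$, it rises between depths $\sqrt{z/\log z}$ and $\sqrt{z\log z}$, and its largest value is $\exp\big((2+o(1))z\log\log z/\log z\big)$. The constant $2$ becomes $D$ in spatial dimension $D\ge2$. In dimension one the factor $\log\log z$ disappears.

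## 1 Introduction

A platform that displays one of several pictures learns only about the picture it shows. This is a contextual bandit problem whose arms are images. Ban and He [2021] proposed CNN-UCB for it, using $L$ convolutional layers of stride one, a smooth activation such as sigmoid or softplus, and a linear read-out. Their regret bound is stated in terms of the effective dimension $\bar d$ of the CNTK, which they do not estimate.

We ask: **what does depth cost a convolutional bandit?**

There is reason to expect a high cost. The receptive field of a neuron grows with $L$ until it covers the image. A fully-connected network has that same receptive field, and its effective dimension is nearly linear in $T$ whenever $T$ is polynomial in $p$. Estimates that treat the dimension of the receptive field as a constant cannot rule out the same behavior for a deep CNN.

We show that the total cost of depth is subpolynomial, and we compute it. Our contributions are as follows.

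1. We prove that the CNTK stays local at every depth. Mixed derivatives of its feature map decay exponentially in the length of a tree joining the pixels involved. Factorials arise only from repeated coordinates.
2. We bound the information gain uniformly in depth and image size. For $D\ge2$, a matching lower bound gives the leading constant in the exponent as a function of depth.
3. We prove matching bounds on the minimax regret. Our reward class contains CNTK balls whose radius grows exponentially with depth.

Section 2 reviews earlier work. Sections 3 and 4 give the problem and the algorithm. Section 5 states the theorems, Section 6 derives them from two lemmas, and Section 7 concludes. The lemmas are proved in the Appendix. We report no experiments.

## 2 Related Work

**Kernel and neural bandits.** Regret in kernel bandits is controlled by the information gain $\gamma_T$ [Srinivas et al., 2010; Valko et al., 2013]. Ma and Scarlett [2026] prove a general lower bound of order $\sqrt{T\gamma_T/\log T}$ when the whole domain is available in each round. Zhou et al. [2020] brought the effective dimension to neural bandits. Kassraie and Krause [2022] pointed out that such bounds, including that of Ban and He, need not be sublinear; see also Deb et al. [2024]. Kassraie and Krause obtain regret $\tilde O(T^{1-1/(2d)})$ for two-layer ReLU CNNs with input dimension $d$. Salgia et al. [2023] treat smoother activations in fully-connected networks. We know of no bound on the information gain of a CNTK that is subpolynomial uniformly in depth.

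**Spectra of convolutional kernels.** The closest work is Xiao [2022], who expresses eigenvalues through minimal trees in the computation graph. That analysis fixes the depth and lets the patch dimensions grow. Geifman et al. [2022] and Cagnetta et al. [2023] obtain spectral estimates for fixed hierarchical architectures. All three work on products of spheres. Our filters have fixed size, our depth is unbounded, and only the whole image is normalized.

**Large depth.** The networks studied here lie in the ordered phase of Schoenholz et al. [2017]. Xiao et al. [2020] show that in this phase the kernel converges exponentially to a constant while its predictor remains data dependent. This motivates our rescaling. On a fixed data set, they find the same depth asymptotics for unpooled CNNs as for fully-connected networks. We study growth in the number of observations.

**Borrowed techniques.** Positivity of Hermite expansions and its branching interpretation come from Daniely et al. [2016] and Liang and Tran-Bach [2022]. Tree decay and local factorials are familiar from cluster expansions [Rivasseau, 1991]. Anchored decompositions are standard in high-dimensional approximation [Kuo et al., 2010]. The reduction to independent two-armed problems follows Chu et al. [2011].

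## 3 Problem Definition

**Notations.** Pixels form the grid $[P]^D$, and $p=P^D$. A filter is a cube of radius $\kappa\ge1$ with $q=(2\kappa+1)^D$ entries, where $P>2\kappa$. We allow zero or circular padding. Accordingly, $d(\cdot,\cdot)$ is the sup-distance on the grid or on the torus. Put
$$\mathcal N(j)=\{j':d(j,j')\le\kappa\},\qquad(\mathcal Aa)_j=q^{-1}\sum_{j'\in\mathcal N(j)}a_{j'}.$$
The matrix $\mathcal A$ is symmetric and substochastic.

Images lie in $\mathcal X=\{x\in\mathbb R^{c\times p}:\|x\|_F\le1\}$. A *coordinate* is a channel–pixel pair, and the distance between coordinates is that between their pixels. The constants $C$ and $z_0$ depend only on $c,\kappa,D$, and $C$ may change between occurrences. They never depend on $L$, $P$ or $T$.

**Network and kernel.** Let $\sigma$ be the sigmoid $1/(1+e^{-y})$ or the softplus $\log(1+e^y)$. The network of Ban and He has $m$ channels:
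$$h^0=x,\qquad h^l=\frac{\sigma(\mathbf W^l\phi(h^{l-1}))}{\sqrt{qm}},\qquad f_{\rm cnn}=\frac{\langle\mathbf W^{L+1},h^L\rangle}{\sqrt m}.$$
Here $\phi$ extracts patches and the filters have standard Gaussian entries. Set $\tau=0$ if the read-out entries have variance $1/m$, as in their paper. Set $\tau=1$ if they have variance $1$, which gives the usual CNTK. We treat both cases.

As $m\to\infty$, the quantity $qm\langle\nabla f_{\rm cnn}(x),\nabla f_{\rm cnn}(x')\rangle$ converges to the following kernel $K$ [Arora et al., 2019; Yang, 2020]. Start from $\Sigma^1_j(x,x')=\sum_{j'\in\mathcal N(j)}\langle x_{\cdot j'},x'_{\cdot j'}\rangle$ and $\Theta^1=\tau\Sigma^1$. Let $u^l_j$ be a centered Gaussian process with covariance $\Sigma^l_j$, and set
$$\begin{aligned}
\Sigma^{l+1}&=\mathcal A\,\mathbb E[\sigma(u^l(x))\sigma(u^l(x'))],\\
K^l_j&=\mathbb E[\sigma(u^l_j(x))\sigma(u^l_j(x'))]+\mathbb E[\sigma'(u^l_j(x))\sigma'(u^l_j(x'))]\,\Theta^l_j,\\
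\Theta^{l+1}&=\tau\mathcal AK^l,\qquad K=\sum_jK^L_j .
\end{aligned}\tag{1}$$
All these kernels have *sign symmetry*: they are unchanged when the same coordinate is negated in both arguments.

Write $K(x,x')=\langle g(x),g(x')\rangle$ with $g$ taking values in a Hilbert space. The dependence of $g$ on $x$ fades with depth. To keep this from making the problem easier, we use
$$\rho=\max_i\|\partial_ig(0)\|,\qquad\tilde g(x)=\frac{g(x)-g(0)}\rho,\qquad\tilde K(x,x')=\langle\tilde g(x),\tilde g(x')\rangle.$$
Equation (8) below gives $0<\rho^2\le C(1+L)2^{-L}$. The information gain is
$$\gamma_T(\lambda)=\max_{x_1,\dots,x_T\in\mathcal X}\log\det\big(\mathbf I+[\tilde K(x_t,x_{t'})]/\lambda\big).$$
Up to the normalization of the kernel, this is the worst case of the log-determinant that defines $\bar d$. Since $K\preceq2K(0,0)+2\rho^2\tilde K$, the information gain of $K$ itself is at most $C\gamma_T(\lambda)+\log(1+CpT/\lambda)$.

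**Bandit.** In round $t$ an adversary presents $n\ge2$ images $x_{t,1},\dots,x_{t,n}\in\mathcal X$. The learner plays one of them, $x_t$, and receives $r_t\in[0,1]$ with conditional mean $f^*(x_t)$. We use bounded rewards, such as clicks, in place of Gaussian noise. The unknown function belongs to
$$\mathcal F=\{f=f_0+\langle\theta,\tilde g(\cdot)\rangle:\ f_0\in\mathbb R,\ \|\theta\|\le1,\ 0\le f\le1\text{ on }\mathcal X\}.$$
This class contains every $[0,1]$-valued function of CNTK norm at most $1/\rho$. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_if^*(x_{t,i})-f^*(x_t)\Big).$$

## 4 Algorithm

No new exploration rule is needed. We run SquareCB [Foster and Rakhlin, 2020] with the kernel forecaster of Gammerman et al. [2004].

> **Algorithm 1.** Input: a number $\Gamma\ge p+1+\log(1+T)+\gamma_T(p)$. Set $\eta=2\sqrt{nT/\Gamma}$. In each round $t$:
>
> 1. For each arm $i$, fit kernel ridge regression with kernel $p+\tilde K$ and penalty $p$ to the past data and the extra pair $(x_{t,i},0)$. Let $\hat r_{t,i}$ be its value at $x_{t,i}$, clipped to $[0,1]$.
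> 2. Let $i^*$ maximize $\hat r_{t,i}$. Play each $i\ne i^*$ with probability $\pi_{t,i}=1/(n+\eta(\hat r_{t,i^*}-\hat r_{t,i}))$. Play $i^*$ with the remaining probability.

## 5 Main Theorems

For a nonempty set $S$ of coordinates, let $N_h(S)$ be the largest number of its elements with pairwise distances greater than $2\kappa h$. At least this many receptive fields of layer $h$ are needed to cover $S$. Define the *spread*
$$\Lambda(S)=\sum_{h\ge1}(N_h(S)-1).$$
The upper bounds rest on the following estimate.

**Lemma 5.1 (Locality at every depth).** For every $L\ge1$, every multi-index $\alpha\ne0$ and every $x\in[-1,1]^{c\times p}$,
$$\|\partial^\alpha\tilde g(x)\|\le C^{|\alpha|}(\alpha!)^3\,e^{-\Lambda(\operatorname{supp}\alpha)/8}.$$

Here $\alpha!=\prod_i\alpha_i!$, so derivatives in distinct coordinates carry no factorial.

Put $L_*=\min\{L,P\}$ and
$$\ell(z)=\min\Big\{\log z,\ \max\Big\{1,\ L_*\Big(\frac{\log z}z\Big)^{1/D}\Big\}\Big\}.$$
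For $D\ge2$ define
$$\Psi_+(z)=\frac z{\log z}\big(D\log\ell(z)+C\big),\qquad\Psi_-(z)=\frac z{\log z}\big(D\log\ell(z)-C\log\log\log z\big).$$
For $D=1$ define $\Psi_\pm(z)=C^{\pm1}z/\log z$.

**Condition (for lower bounds only).** Either the padding is circular or $L_*\le z/\log\log z$. If $D=1$, we also require $L_*\ge z/\log z$.

**Theorem 1.** Let $\lambda\ge1$ and $z=\log(T/(\lambda p))\ge z_0$. For every depth, every image size and either padding,
$$\gamma_T(\lambda)\le p\,e^{\Psi_+(z)}.$$
Under the Condition, $\gamma_T(\lambda)\ge p\,e^{\Psi_-(z)}$.

**Theorem 2.** Let $z=\log(T/p^2)\ge z_0$. For every depth, every image size and either padding, Algorithm 1 with $\Gamma$ given by Theorem 1 satisfies
$$R_T\le\sqrt{npT}\,e^{\Psi_+(z)/2}\qquad\text{for all }f^*\in\mathcal F.$$
Under the Condition, there is a fixed sequence of arms on which every algorithm has $R_T\ge\sqrt{pT}\,e^{\Psi_-(z)/2}$ for some $f^*\in\mathcal F$.

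Both lower bounds use only images of norm exactly one.

To see the role of depth, let $D\ge2$ and write $L_*=(z/\log z)^{1/D}(\log z)^a$. Under the Condition, Theorem 1 reads
$$\log\frac{\gamma_T}p=\big(D\min\{1,\max\{a,0\}\}+o(1)\big)\frac{z\log\log z}{\log z}.$$
The leading term therefore stops growing at depth $z^{1/D}(\log z)^{1-1/D}$, however large the image is.

**Comparison with existing works.** Theorem 1 bounds the infinite-width counterpart of the quantity that Ban and He leave free. Our proofs do not use their regret theorem. Combined with the $\tilde O(\gamma_T\sqrt T)$ guarantee for kernel UCB [Chowdhury and Gopalan, 2017], Theorem 1 also gives regret $pT^{1/2+o(1)}$ for any number of arms. The exponent of Kassraie and Krause, which concerns the different class generated by ReLU, tends to $1$ as the image grows. Ours tends to $1/2$ uniformly in image size and depth.

The size of the receptive field does not explain this. Consider a fully-connected network with one hidden layer and the same activation. On the unit sphere its kernel is $\sum_ka_k\langle x,x'\rangle^k$, with all $a_k\ge0$ and infinitely many positive. Fix $A$ and let $T\le p^A$ with $p$ large. Random sign vectors give $T$ unit vectors whose inner products are at most $p^{-1/3}$ in absolute value. For a fixed $k>3A$ with $a_k>0$, the Gram matrix then dominates $a_k\mathbf I/2$. So the information gain is $\Omega(T)$, against $p^{1+o(1)}$ for a CNN of any depth.

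## 6 CNTK and Main Proof

The exponent comes from a simple balance. A product of $s$ coordinates of a unit-norm image has square at most $s^{-s}$. Only interactions with $s\lesssim z/\log z$ are therefore visible at precision $e^{-z}$. For $D\ge2$, spacing these coordinates at distance $\ell$ costs a factor $e^{-\Theta(s\ell)}$, which is affordable up to $\ell\approx\log z$. There are about $\ell^{Ds}$ such patterns per location. The next two lemmas make this precise.

**Lemma 6.1.** We have $\|\tilde g(x)\|\le C$ on $\mathcal X$. For $z\ge z_0$ there is a subspace $E$ of dimension at most $pe^{\Psi_+(z)}$ such that $\operatorname{dist}(\tilde g(x),E)^2\le Ce^{-z}$ for all $x\in\mathcal X$.

**Lemma 6.2.** Let $z\ge z_0$ and assume the Condition. There are an integer $N\in[pe^{\Psi_-(z)},pe^z]$, unit-norm images $x_k^\pm$ and orthogonal vectors $\psi_k$, for $k\in[N]$, such that
$$\langle\psi_k,\tilde g(x_{k'}^\pm)\rangle=\pm\|\psi_k\|^2\,\mathbf 1\{k=k'\},\qquad\|\psi_k\|^2\ge e^{-z}\max\{1,N/p\}^2.$$

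**Proof of Theorem 1.** Project the features on $E$ and on $E^\perp$. This splits the Gram matrix as $\mathbf K_1+\mathbf K_2$. The first matrix has rank at most $d_0=\lceil pe^{\Psi_+}\rceil$ and trace at most $CT$. The second has trace at most $CTe^{-z}$. By concavity of $\log\det$,
$$\gamma_T(\lambda)\le d_0\log\Big(1+\frac{CT}{\lambda d_0}\Big)+\frac{CTe^{-z}}\lambda\le d_0\log(1+Ce^z)+Cp.$$
Enlarging the constant in $\Psi_+$ gives the upper bound.

For the lower bound, repeat each $x_k^+$ exactly $\lfloor T/N\rfloor\ge T/(2N)$ times. Adding further points cannot decrease the determinant, and projecting the features cannot increase it. Projection on the span of the $\psi_k$ sends $\tilde g(x_k^+)$ to $\psi_k$. Hence
$$\gamma_T(\lambda)\ge\sum_k\log\Big(1+\frac{T\|\psi_k\|^2}{2N\lambda}\Big)\ge N\log\frac32.\qquad\square$$

**Proof of Theorem 2.** We use two published facts.

* For labels in $[-1,1]$ and penalty $\lambda$, the cumulative square loss of the forecaster exceeds that of any RKHS function $f$ by at most $\lambda\|f\|^2+\log\det(\mathbf I+\mathbf K/\lambda)$. Here $\mathbf K$ is the Gram matrix of the played points [Gammerman et al., 2004]. Clipping only lowers the loss.
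* The conditional regret in one round is at most $2n/\eta+\frac\eta2\sum_i\pi_{t,i}(\hat r_{t,i}-f^*(x_{t,i}))^2$ [Foster and Rakhlin, 2020, Lemma 3].

In the RKHS of $p+\tilde K$ we have $\|f^*\|^2\le1+1/p$, so the excess loss is at most $\Gamma$. The expected excess loss equals the expected sum of squared prediction errors at the played arms. Thus
$$R_T\le2nT/\eta+\eta\Gamma/2=2\sqrt{nT\Gamma}.$$
Theorem 1 with $\lambda=p$ gives the upper bound.

For the lower bound, use $N$ phases of $\lfloor T/N\rfloor$ rounds. In phase $k$ offer $x_k^+$ and $x_k^-$, with duplicates if $n>2$. Offer identical arms in any remaining rounds. For independent uniform signs $\xi_k$ and a small constant $\varepsilon$, put
$$\Delta=\varepsilon\sqrt{N/T},\qquad\theta=\Delta\sum_k\xi_k\frac{\psi_k}{\|\psi_k\|^2},\qquad f^*=\tfrac12+\langle\theta,\tilde g\rangle,$$
and use Bernoulli rewards. Lemma 6.2 and $e^z=T/p^2$ give $\|\theta\|\le\varepsilon$. By Lemma 6.1, $f^*\in\mathcal F$ when $\varepsilon$ is small.

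The means in phase $k$ are $\frac12\pm\xi_k\Delta$. Fix the other signs. The two values of $\xi_k$ induce laws of the history with Kullback–Leibler divergence at most $C\Delta^2T/N\le1/2$. By Pinsker's inequality, the worse arm is played with probability at least $1/4$ in each round of the phase. The average regret is therefore at least $\Delta T/4=\varepsilon\sqrt{NT}/4$. $\square$

## 7 Conclusion

For sigmoid and softplus CNTKs on unit-norm images, depth increases the regret by at most a subpolynomial factor. In dimension $D\ge2$ we have found the leading term of the logarithm of this factor.

The results are asymptotic and concern the infinite-width kernel. They do not analyze gradient descent at finite width or critically initialized networks. With zero padding, the lower bound is left open when both $L$ and $P$ exceed $z/\log\log z$. The upper bounds have no such restriction.

## Appendix A. Proof of Lemma 5.1

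For random variables, $\|\cdot\|$ is the $L^2$ norm. Put $\vartheta=3/4>2^{-1/2}$.

Let $w^l_j$ be a centered Gaussian process with covariance $\Theta^l_j$, independent of $u^l_j$, and put
$$y^l_j=\sigma(u^l_j)+\sigma'(u^l_j)\,w^l_j.$$
Then $K^l_j(x,x')=\mathbb E[y^l_j(x)y^l_j(x')]$, so we may take $g=(y^L_j)_j$.

These processes are smooth as maps into every $L^k$ with $k<\infty$. This follows by induction. The first layer is linear in $x$, and all derivatives of $\sigma$ are bounded. Each new Gaussian process is a linear isometric image of a tuple of features from the previous layer. The processes at layer $l$ and pixel $j$ depend only on pixels within distance $\kappa l$ of $j$.

For $u\sim N(0,v)$ define
$$\chi(v)=\mathbb E\sigma'(u)^2,\qquad\zeta(v)=\mathbb E(\sigma\sigma')'(u)=\frac d{dv}\mathbb E\sigma(u)^2.$$
Put $v^l_j(x)=\Sigma^l_j(x,x)$ and $\chi^l_j=\chi(v^l_j(0))$.

### A.1 Lemmas

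**Lemma A.1.** Let $k_\sigma=3$ for sigmoid and $k_\sigma=2$ for softplus.

1. $|\sigma^{(k)}|\le C^kk!$ for $k\ge1$, and $\sigma'(y)^2+\sigma'(-y)^2\le1$. In particular $\chi\le1/2$.
2. For $v\in[0,1]$, we have $\mathbb E\sigma(u)^2\le1$ and $\zeta(v)^2\le\chi(v)-1/C$.
3. For all $v\ge0$, both $\mathbb E\sigma'(u)$ and $\mathbb E\sigma^{(k_\sigma)}(u)$ are nonzero.

**Lemma A.2.** We have $v^l_j(0)\le1$. For $x,x'\in[-1,1]^{c\times p}$,
$$\|u^l_j(x)-u^l_j(x')\|^2\le C2^{-l},\qquad\|u^l_j(x)\|+\|w^l_j(x)\|\le C,\qquad|v^l_j(x)-v^l_j(0)|\le C\vartheta^l.$$

Represent $\partial^\alpha$ by a set $I$ of $|\alpha|$ labels, of which $\alpha_i$ sit at coordinate $i$. For a large constant $C$, define $B_1(I)=C\,\mathbf 1\{|I|=1\}$ and
$$B_{l+1}(I)=(1+C\vartheta^l)B_l(I)+\mathbf 1\{\operatorname{diam}I\le2\kappa l\}\sum_{\pi:\,|\pi|\ge2}\big(C|\pi|^2\vartheta^l\big)^{|\pi|-1}\prod_{J\in\pi}B_l(J),\tag{2}$$
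where $\pi$ ranges over partitions of $I$.

**Lemma A.3.** $\|\partial^Ig(x)\|\le C\rho\,B_{L+1}(I)$ on $[-1,1]^{c\times p}$.

**Lemma A.4.** $B_{L+1}(I)\le C^{|\alpha|}(\alpha!)^3\,\vartheta^{\Lambda(\operatorname{supp}\alpha)/2}$.

Since $\vartheta^{1/2}\le e^{-1/8}$, Lemmas A.3 and A.4 give Lemma 5.1.

### A.2 Proofs

**Proof of Lemma A.1.** The sigmoid is holomorphic and bounded on $|\operatorname{Im}y|\le\pi/2$, and it is the derivative of softplus. Cauchy's estimate gives the derivative bounds. For sigmoid $0<\sigma'\le1/4$. For softplus $\sigma'>0$ and $\sigma'(y)+\sigma'(-y)=1$. This proves (1).

For (2), compactness reduces the second claim to $\zeta^2<\chi$. For sigmoid the first claim is clear. Since $\sigma''=\sigma'(1-2\sigma)$ is odd,
$$\zeta=\mathbb E\big[\sigma'\cdot(\sigma'-2(\sigma-\tfrac12)^2)\big].$$
The second factor has absolute value at most $1/2$, so $\zeta^2\le\chi/4$.

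For softplus, $\chi=\frac12-\mathbb E\sigma''\ge\frac14$. The even part of $\sigma$ is $\log(2\cosh(y/2))\le\log2+y^2/8$. As $\sigma''$ is even and decreases in $|y|$, we have $\mathbb E[u^2\sigma'']\le v\,\mathbb E\sigma''$. Thus, for $v\le1$,
$$0<\zeta\le\tfrac12-(1-\log2-v/8)\,\mathbb E\sigma''<\tfrac12.$$
This gives $\zeta^2<\chi$. Integrating in $v$ gives $\mathbb E\sigma^2\le(\log2)^2+\frac12<1$.

For (3), $\sigma'>0$ in both cases, and $\sigma''>0$ for softplus. For sigmoid, $\sigma'''(0)=-1/8$, and $\mathbb E\sigma'''(u)=\mathbb E[u\sigma''(u)]/v<0$ when $v>0$. $\square$

**Proof of Lemma A.2.** The bound on $v^l_j(0)$ follows by induction from Lemma A.1(2). By Lemma A.1(1) and Cauchy–Schwarz,
$$(\sigma(y)-\sigma(y'))^2+(\sigma(-y)-\sigma(-y'))^2\le(y-y')^2.$$
A centered Gaussian pair has a symmetric law. Hence $\max_j\|u^l_j(x)-u^l_j(x')\|^2$ is at least halved by each layer. Taking $x'=0$ gives the remaining claims on $u$ and $v$. Finally, $\|w^{l+1}_j\|^2\le C+\frac12\max_{j'}\|w^l_{j'}\|^2$. $\square$

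**Proof of Lemma A.3.** We compare each derivative with a first derivative at the origin. The comparison must not lose a constant factor per layer. For a coordinate $i$ define
$$G^1_j(i)=\mathbf 1\{d(i,j)\le\kappa\},\qquad G^{l+1}(i)=\mathcal A(\chi^lG^l(i)).$$
Then $G^l_j(i)\le2^{1-l}$ and $\sum_jG^l_j(i)\le q2^{1-l}$.

*Step 1: the linear terms.* Fix $x,l,j$ and drop them from the notation. Put
$$U=\partial^Iu,\qquad W=\partial^Iw,\qquad a=\mathbb E[uU],\qquad b=\mathbb E[wW].$$
Let $X=\partial^I\sigma(u)$ and $Y=\partial^Iy$. In Faà di Bruno's formula, the one-block partition contributes
$$X_0=\sigma'(u)U,\qquad Y_0=\sigma'(u)U+\sigma''(u)Uw+\sigma'(u)W.$$
Gaussian integration by parts gives $\mathbb E[F(u)U]=a\,\mathbb EF'(u)$ and $\mathbb E[F(u)U^2]=\|U\|^2\mathbb EF(u)+a^2\mathbb EF''(u)$. The pairs $(u,U)$ and $(w,W)$ are independent. With $\chi,\zeta$ evaluated at $v^l_j(x)$, we obtain
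$$\begin{aligned}
\|X_0\|^2&\le\chi\|U\|^2+Ca^2,&\mathbb E[\sigma(u)X_0]&=\zeta a,\\
\|Y_0\|^2&\le\chi\|W\|^2+C(\|U\|^2+b^2),&|\mathbb E[yY_0]|&\le\chi|b|+C|a|.
\end{aligned}$$
For a constant $C_1$ to be chosen, define
$$\mathcal E(I)^2=\|U\|^2+C_1a^2+b^2,\qquad|(X,Y)|^2=\|X\|^2+C_1(\mathbb E[\sigma(u)X])^2+(\mathbb E[yY])^2.$$
The second expression defines a seminorm on pairs. Since $2\chi^2\le\chi$,
$$|(X_0,Y_0)|^2\le\chi\|U\|^2+(C+C_1\zeta^2)a^2+\chi b^2,$$
where $C$ does not depend on $C_1$. By Lemma A.2, replacing $v^l_j(x)$ with $v^l_j(0)$ changes $\chi$ and $\zeta$ by at most $C\vartheta^l$. Also $\chi^l_j\ge1/C$. The gap in Lemma A.1(2) lets us fix $C_1$, and then $C_2\ge1$, so that
$$\begin{aligned}
|(X_0,Y_0)|^2&\le(1+C\vartheta^l)\,\chi^l_j\,\mathcal E(I)^2,\\
\|Y_0\|^2&\le(1+C\vartheta^l)\,\chi^l_j\,\big(\|W\|^2+C_2\mathcal E(I)^2\big).
\end{aligned}\tag{3}$$

*Step 2: induction.* We claim that for all $I$, all $j$ and every coordinate $i$ occurring in $I$,
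$$\mathcal E^l_j(I)^2\le B_l(I)^2G^l_j(i),\qquad\|\partial^Iw^l_j\|^2\le C_2\,l\,B_l(I)^2G^l_j(i).\tag{4}$$
This holds for $l=1$, because $u^1$ and $w^1$ are linear in $x$. Assume it for $l$.

If $\operatorname{diam}I>2\kappa l$, then $X=Y=0$. Otherwise consider a partition $\pi$ of $I$ with $k\ge2$ blocks. It contributes $\sigma^{(k)}(u)\prod_{J\in\pi}\partial^Ju$ to $X$. Its contribution to $Y$ is
$$\big(\sigma^{(k)}(u)+\sigma^{(k+1)}(u)w\big)\prod_{J\in\pi}\partial^Ju+\sigma^{(k)}(u)\sum_{J\in\pi}\partial^Jw\prod_{J'\ne J}\partial^{J'}u.$$
For centered Gaussian variables, Hölder's inequality gives $\|Z_1\cdots Z_k\|\le(2k)^{k/2}\prod\|Z_\nu\|$. Apply (4) with the coordinate $i$ to one block in which it occurs. For the other blocks use (4) and $G^l\le2^{1-l}$. Both contributions then have norm at most
$$(Ck^2)^k\sqrt l\;2^{-l(k-1)/2}\sqrt{G^l_j(i)}\prod_{J\in\pi}B_l(J)\ \le\ (C'k^2\vartheta^l)^{k-1}\sqrt{\chi^l_jG^l_j(i)}\prod_{J\in\pi}B_l(J).$$
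The constants here do not depend on the constant in (2). Combining this bound with (3) and the triangle inequality gives
$$|(X,Y)|^2\le B_{l+1}(I)^2\chi^l_jG^l_j(i),\qquad\|Y\|^2\le C_2(l+1)B_{l+1}(I)^2\chi^l_jG^l_j(i).\tag{5}$$
Differentiating (1) expresses $\|U\|^2,a,\|W\|^2,b$ at layer $l+1$ as $\mathcal A$ applied to $\|X\|^2$, $\mathbb E[\sigma(u)X]$, $\tau\|Y\|^2$, $\tau\mathbb E[yY]$, respectively. By Jensen's inequality,
$$\mathcal E^{l+1}(I)^2\le\mathcal A|(X,Y)|^2,\qquad\|\partial^Iw^{l+1}\|^2\le\mathcal A\|Y\|^2.$$
This proves (4) for $l+1$.

Now use (5) at $l=L$, noting that $Y=X$ when $\tau=0$:
$$\|\partial^Ig(x)\|^2\le CB_{L+1}(I)^2\,(1+\tau L)\sum_j\chi^L_jG^L_j(i).\tag{6}$$

*Step 3: the origin.* Take $x=0$ and $I=\{i\}$. Sign symmetry gives $a=b=0$. Hence $\|X\|^2=\chi^l_j\|U\|^2$ and $\|Y\|^2\ge\chi^l_j(\|U\|^2+\|W\|^2)$. By induction, $\|U\|^2=G^l_j(i)$ and $\|W\|^2\ge\tau lG^l_j(i)$. Therefore
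$$\|\partial_ig(0)\|^2\ge(1+\tau L)\sum_j\chi^L_jG^L_j(i).\tag{7}$$
Inequalities (6) and (7) prove the lemma. Since $B_{L+1}\le C$ on single labels, they also give
$$0<\rho^2\le C(1+\tau L)\max_i\sum_j\chi^L_jG^L_j(i).\qquad\square\tag{8}$$

**Proof of Lemma A.4.** Unroll (2). The result is a sum over chains $\pi_1,\dots,\pi_{L+1}$ of successively coarser partitions, starting from singletons and ending at $\{I\}$. The initial constants and all factors $1+C\vartheta^l$ contribute at most $C^{|\alpha|}$.

Number the labels $1,\dots,|\alpha|$. For each label $\nu\ge2$ there is a unique level $h(\nu)$ such that $\nu$ is least in its block of $\pi_{h(\nu)}$ but not in its block of $\pi_{h(\nu)+1}$. Call the least label of the latter block the parent of $\nu$. The levels and parents determine the chain.

Let $V_\nu(h)$ be the number of labels within distance $2\kappa h$ of $\nu$. In a chain of nonzero weight, there are at most $V_\nu(h(\nu))$ choices for the parent of $\nu$. A merger of $k$ blocks at level $h$ assigns that level to $k-1$ labels, and $k\le V_\nu(h)$ for each of them. So the chain has weight at most
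$$C^{|\alpha|}\prod_{\nu\ge2}V_\nu(h(\nu))^2\,\vartheta^{h(\nu)}.$$

Set $\pi_l=\{I\}$ for $l>L$. Every block of $\pi_l$ has diameter at most $2\kappa l$. Writing $\Lambda=\Lambda(\operatorname{supp}\alpha)$, we get
$$\sum_{\nu\ge2}h(\nu)=\sum_{l\ge1}(|\pi_l|-1)\ge\Lambda.$$
Summing over levels and parents gives
$$B_{L+1}(I)\le C^{|\alpha|}\vartheta^{\Lambda/2}\prod_{\nu\ge2}\sum_{h\ge1}V_\nu(h)^3\vartheta^{h/2}.$$
If $\nu$ sits at coordinate $i$, the inner sum is at most
$$\Big(\sum_hV_\nu(h)\vartheta^{h/6}\Big)^3\le C\mu_i^3,\qquad\text{where }\mu_i=\sum_{i'}\alpha_{i'}\vartheta^{d(i,i')/(12\kappa)}\ge1.$$
Finally, $\sum_i\mu_i\le C|\alpha|$ and $\mu_i^{\alpha_i}\le\alpha_i!\,e^{\mu_i}$. Hence $\prod_i\mu_i^{\alpha_i}\le\alpha!\,e^{C|\alpha|}$. $\square$

## Appendix B. Proof of Lemma 6.1

Put $s_0=\lceil(1+1/\log\log z)\,z/\log z\rceil$. Call a nonempty set $S$ of coordinates *active* if
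$$|S|\le s_0,\qquad\Lambda(S)\le8z,\qquad\operatorname{diam}S\le2\kappa L_*.$$

### B.1 Lemmas

**Lemma B.1.** For every coordinate $i$, every $s\ge1$ and $0<\beta\le1$,
$$\sum_{S\ni i,\ |S|=s}e^{-\beta\Lambda(S)}\le(C\beta^{-D})^s.\tag{9}$$
At most $e^{\Psi_+(z)}$ active sets contain $i$.

**Lemma B.2.** Let $s\le s_0$. Let $F$ be a smooth Hilbert-valued function on $[-1,1]^s$ with $\|\partial^\alpha F\|\le C^{s+|\alpha|}(\alpha!)^3$ for all $\alpha$. Then its values on the Euclidean unit ball lie within $e^{-2z}$ of a subspace of dimension at most $e^{Cz/\log z}$.

### B.2 Proofs

**Proof of Lemma B.1.** List $S$ starting from $i$, each time choosing an element farthest from those already listed. Let $d_2\ge\dots\ge d_s$ be the distances at which the elements are added. The first $k$ elements have pairwise distances at least $d_k$. Thus $N_h(S)-1\ge\#\{k:d_k>2\kappa h\}$, and summing over $h$ gives $\sum_kd_k\le2\kappa(\Lambda(S)+s)$.

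So $S$ has a spanning tree of at most this length. A depth-first traversal orders $S$ as a path from $i$ of length at most $4\kappa(\Lambda(S)+s)$. The left side of (9) is therefore at most
$$e^{\beta s}\Big(c\sum_{y\in\mathbb Z^D}e^{-\beta\|y\|_\infty/(4\kappa)}\Big)^{s-1}\le(C\beta^{-D})^s.$$

Let $D\ge2$. If $\ell(z)=\log z$, use (9) with $\beta=1/\log z$. It bounds the number of active sets containing $i$ by $s_0e^{8z/\log z}(C\ell(z)^D)^{s_0}$. If $\ell(z)<\log z$, these sets lie among $CL_*^D\le C\ell(z)^Ds_0$ coordinates, so their number is at most $(C\ell(z)^D)^{s_0}$. Both bounds are at most $e^{\Psi_+(z)}$, because $\log\ell(z)\le\log\log z$.

Let $D=1$ and let $S$ be active. Keeping every $k$-th point of a separated set, in linear or cyclic order, shows that $N_{hk}\ge\lfloor N_h/k\rfloor$. Since $N_h$ is nonincreasing in $h$,
$$8z\ge\Lambda(S)\ge h\sum_{k=1}^{N_h}(N_{hk}-1)\ge hN_h(\log N_h-2).$$
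Hence $N_h\le\sqrt z+Cz/(h\log z)$. Also $\operatorname{diam}S\le2\kappa(\Lambda(S)+1)\le Cz$.

Describe $S$ by the dyadic intervals it meets, from length $2^{k_0}\asymp z$ down to length one. There are at most $C$ choices at the top scale. At length $h$ the set meets at most $CN_h$ intervals. Each of them allows three choices at the next scale, or at most $2^c$ choices of channels when $h=1$. The number of sets is thus at most $\exp(C\sum_{k=0}^{k_0}N_{2^k})\le e^{Cz/\log z}$. $\square$

**Proof of Lemma B.2.** Cut $[-1,1]^s$ into closed cubes of side $\delta=1/\lceil z^{1/3}\rceil$. If a cube meets the unit ball, at most $\delta^{-2}$ of its coordinate intervals omit zero. So at most $2^s(1+2s/\delta)^{\delta^{-2}}\le e^{Cz/\log z}$ cubes meet the ball.

On each such cube, rescale to $[-1,1]^s$ and expand in tensor Chebyshev polynomials. In one variable the coefficients $a_\nu(F)=\frac2\pi\int_0^\pi F(\cos\varphi)\cos(\nu\varphi)\,d\varphi$ satisfy
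$$a_\nu(F)=\frac{a_{\nu-1}(F')-a_{\nu+1}(F')}{2\nu}\qquad(\nu\ge1).$$
Applying this identity $k\le\nu$ times gains a factor $1/(\nu(\nu-1)\cdots(\nu-k+1))\le(e/\nu)^k$.

For a tensor index $\nu$, apply it $k_i=\lceil\nu_i^{1/3}\rceil$ times in variable $i$. When $\nu_i\ge1$ we have $(k_i!)^3\le(8\nu_i)^{k_i}$. With $|k|=\sum_ik_i$ and $z$ large, this gives
$$\|a_\nu\|\le C^s(C\delta)^{|k|}\le C^sz^{-|k|/4}.$$
Keep the coefficients with $|k|\le9z/\log z$. Since $\sum_\nu e^{-|k|}\le C^s$, at most $C^se^{9z/\log z}$ coefficients are kept. The others have total norm at most $C^s(ez^{-1/4})^{9z/\log z}\le e^{-2z}$. Take the span of the kept coefficients over all the cubes. $\square$

**Proof of Lemma 6.1.** Let $x_S$ be $x$ with the coordinates outside $S$ set to zero. Inclusion–exclusion and Taylor's formula give the anchored decomposition
$$\tilde g(x)=\sum_ix_i\,\partial_i\tilde g(0)+\sum_{S\ne\emptyset}M_S(x)F_S(x_S).\tag{10}$$
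For $|S|\ge2$ the factors are
$$M_S=\prod_{i\in S}x_i,\qquad F_S=\int_{[0,1]^S}\partial^S\tilde g(y\odot x_S)\,dy.$$
For $S=\{i\}$ they are $M_S=x_i^2$ and $F_S=\int_0^1(1-y)\,\partial_i^2\tilde g(yx_S)\,dy$. Note that $F_S=0$ if $\operatorname{diam}S>2\kappa L_*$.

Write $s=|S|$. Lemma 5.1 gives
$$\|\partial^\alpha F_S\|\le C^{s+|\alpha|}(\alpha!)^3e^{-\Lambda(S)/8}.$$
On $\mathcal X$, the AM–GM inequality gives $|M_S(x)|\le s^{-s/2}\sum_{i\in S}x_i^2$. Hence, for any family $\mathcal S$ of sets,
$$\sum_{S\in\mathcal S}\|M_SF_S\|\le\max_i\sum_{S\in\mathcal S,\ S\ni i}\big(C/\sqrt{|S|}\big)^{|S|}e^{-\Lambda(S)/8}.\tag{11}$$
By (9), the sum over all sets is at most $C$. The vectors $\partial_i\tilde g(0)$ have norm at most one, and they are orthogonal by sign symmetry. Thus $\|\tilde g(x)\|\le C$.

We next discard the inactive sets. By (9) and (11), those with $|S|>s_0$ contribute at most $\sum_{s>s_0}(C/\sqrt s)^s\le Ce^{-z/2}$. Here we used $s_0(\log s_0-C)\ge z$ for large $z$. For those with $\Lambda(S)>8z$, we have $e^{-\Lambda/8}\le e^{-z/2}e^{-\Lambda/16}$. By (9) they also contribute at most $Ce^{-z/2}$.

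Apply Lemma B.2 to $F_S$ for every active $S$. Let $E$ be the span of the resulting subspaces and the vectors $\partial_i\tilde g(0)$. By Lemma B.1, the additional error in (10) is at most $e^{\Psi_+(z)}e^{-2z}\le e^{-z}$. Also
$$\dim E\le cp\big(1+e^{\Psi_+(z)+Cz/\log z}\big).$$
Enlarging the constant in $\Psi_+$ completes the proof. $\square$

## Appendix C. Proof of Lemma 6.2

**Step 1: orthogonal features.** For a set $S$ of $s$ coordinates, let $x^S=s^{-1/2}\mathbf 1_S$. Let $\xi$ be uniform on $\{\pm1\}^S$, and write $\xi^J=\prod_{i\in J}\xi_i$. For any kernel $k$ in (1), define its Walsh coefficients by
$$\hat k(J)=\mathbb E_\xi\big[\xi^J\,k(x^S,\xi\odot x^S)\big],\qquad J\subseteq S.$$
Put $\psi_S=\mathbb E_\xi[\xi^S\,\tilde g(\xi\odot x^S)]$. By sign symmetry,
$$\langle\psi_S,\tilde g(x)\rangle=\rho^{-2}\,\mathbb E_\xi\big[\xi^SK(\xi\odot x^S,x)\big],$$
and this function is odd in each $x_i$ with $i\in S$. It therefore vanishes on images supported on any other set of size $s$. Consequently the vectors $\psi_S$ with $|S|=s$ are orthogonal, and
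$$\|\psi_S\|^2=\langle\psi_S,\tilde g(x^S)\rangle=\rho^{-2}\hat K(S).$$
Take $x^+=x^S$, and obtain $x^-$ by negating one coordinate of $S$. It remains to find many sets for which $\|\psi_S\|$ is large.

**Step 2: one layer.** The variance $v=v^l_j(\xi\odot x^S)$ does not depend on $\xi$. By Mehler's formula, the two expectations in (1) equal $F(\Sigma^l_j)$ and $F'(\Sigma^l_j)$, where
$$F(y)=\sum_{k\ge0}\frac{(\mathbb E\sigma^{(k)}(u))^2}{k!}\,y^k,\qquad|y|\le v,\quad u\sim N(0,v).$$
By induction all Walsh coefficients are nonnegative, so we may discard terms when expanding powers. Keep the terms in which every factor but one has index $\emptyset$. For $J\ne\emptyset$ this gives
$$\hat\Sigma^{l+1}(J)\ge\mathcal A\big(\beta^l\hat\Sigma^l(J)\big),\qquad\hat K^l(J)\ge\beta^l\big(\hat\Sigma^l(J)+\hat\Theta^l(J)\big),\tag{12}$$
where $\beta^l_j=F'(\hat\Sigma^l_j(\emptyset))$.

By Lemma A.2,
$$v-\hat\Sigma^l_j(\emptyset)=\tfrac12\,\mathbb E_\xi\|u^l_j(x^S)-u^l_j(\xi\odot x^S)\|^2\le C2^{-l}.$$
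Moreover $F'(v)=\chi(v)$, $F''\le C$ on $[0,v]$, and $F'(0)\ge1/C$. Hence
$$\beta^l_j\ge\max\{1/C,\ \chi^l_j-C\vartheta^l\}\ge e^{-C\vartheta^l}\chi^l_j.\tag{13}$$
If $J$ is the disjoint union of nonempty sets $J_1,\dots,J_{k_\sigma}$, we may instead keep the term of degree $k_\sigma$. Lemma A.1(3) gives
$$\hat\Sigma^{l+1}_j(J)\ge C^{-1}\prod_\nu\hat\Sigma^l_j(J_\nu).\tag{14}$$

These inequalities describe particles that carry subsets of $S$. At layer one, each $i\in S$ is a particle at its own pixel with weight $\hat\Sigma^1(\{i\})=1/s$. In each layer a particle may stay or move to a neighboring pixel, by (12). Alternatively, $k_\sigma$ particles at one pixel may merge and multiply their weights, by (14). Each operation costs a factor $1/C$.

**Step 3: joining the particles.** Let $s$ be odd, let $\ell_0\ge1$ be an integer, and let $k_0\ge0$ be least with $2^{k_0D}\ge s$. Pack the image with disjoint cubes of side $2^{k_0}\ell_0$, assumed to be at most $P$. Divide each cube into cells of side $\ell_0$, and fix $s$ of its cells. Form $S$ by choosing a cube and one pixel in each of its fixed cells, always in the first channel. The number $N$ of such sets satisfies
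$$\frac{\ell_0^{D(s-1)}}{Cs}\le\frac Np\le\ell_0^{Ds}.\tag{15}$$

Proceed in stages $k=1,\dots,k_0$. In stage $k$, all particles in each dyadic subcube of side $2^k\ell_0$ walk to one of its corners. They then merge until fewer than $k_\sigma$ remain. Each subcube begins the stage with at most $2^{D+1}$ particles. So the stage can be completed in $2^k\ell_0+2^{D+1}$ layers, and it involves at most $Cs2^{-kD}$ particles in total. Exactly one particle remains at the end, because $s$ is odd and ternary mergers preserve parity.

Thus, at some pixel $j$ and some layer $H\le Cs^{1/D}\ell_0$,
$$\hat\Sigma^H_j(S)\ge s^{-s}\exp\Big(-Cs\ell_0\sum_{k=1}^{k_0}2^{-k(D-1)}\Big).\tag{16}$$
The sum is bounded for $D\ge2$. It is $O(\log s)$ for $D=1$.

**Step 4: the remaining layers.** Assume $H\le L$. Define $\omega^L=\chi^L$ and $\omega^l=\chi^l\mathcal A\omega^{l+1}$. Iterate (12) and (13), starting from $\hat\Theta^H\ge\tau\hat\Sigma^H$. Since $\mathcal A$ is symmetric and $\sum_l\vartheta^l<\infty$,
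$$\hat K(S)\ge C^{-1}\big(1+\tau(L-H+1)\big)\,\omega^H_j\,\hat\Sigma^H_j(S).$$
The sum $\sum_{j'}\omega^l_{j'}G^l_{j'}(i)$ does not depend on $l$. Hence (8) gives $\rho^2\le C(1+\tau L)2^{-H}\max\omega^H$. As $1+\tau L\le H(1+\tau(L-H+1))$, we obtain
$$\|\psi_S\|^2\ge C^{-1}\,\frac{\omega^H_j}{\max\omega^H}\,\hat\Sigma^H_j(S).$$

With circular padding the ratio equals one. With zero padding, use
$$\omega^l_j\ge C^{-1}\max_{j'\in\mathcal N(j)}\omega^{l+1}_{j'},\qquad\max\omega^l\le\max\omega^{l+1}\le1.$$
Iterating for $P$ layers, or until layer $L$ is reached, shows that the ratio is at least $C^{-L_*}$. In both cases the Condition yields
$$\|\psi_S\|^2\ge e^{-Cz/\log\log z}\,\hat\Sigma^H_j(S).\tag{17}$$

**Step 5: parameters.** Let $D\ge2$. If $\ell(z)<2\log\log z$, then $\Psi_-(z)\le0$. In this case take $s=\ell_0=1$, so that $N=p$ and $H=1$, and apply (17).

Otherwise take $\ell_0=\lfloor\ell(z)/\log\log z\rfloor$. Let $s$ be the largest odd integer at most $(1-C_3/\log\log z)\,z/\log z$, where $C_3$ is a large constant. Both $H$ and the side of the cubes are at most $CL_*/\log\log z\le L_*$, as required. Since $s\ell_0\le z/\log\log z$, (16) and (17) give
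$$-\log\|\psi_S\|^2\le s\log s+\frac{Cz}{\log\log z}\le z-\frac z{\log\log z}.$$
By (15), $\Psi_-(z)\le\log(N/p)\le Dz\log\log z/\log z$. The last expression is $o(z/\log\log z)$. Hence $N\le pe^z$ and $\|\psi_S\|^2\ge e^{-z}\max\{1,N/p\}^2$.

Let $D=1$. Take $\ell_0=2$, and let $s$ be the largest odd integer at most $\varepsilon z/\log z$. For a small constant $\varepsilon$, both $H$ and the side of the cubes are at most $z/\log z\le L_*$. Inequalities (16) and (17) give $\|\psi_S\|^2\ge e^{-z/2}$. By (15), $\log(N/p)$ lies between two positive constant multiples of $z/\log z$. This proves the lemma. $\square$
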